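# A Square-Root Law for the Price of Fairness in Dense Subgraph Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The price of fairness of a graph is the fraction of its maximum subgraph density that must be given up to represent a protected group. We ask how much an *efficient algorithm* must give up. Suppose that at least a fraction $\alpha$ of the chosen vertices must be protected, and that the price of this quota is $\varepsilon$. We show that the regularized formulation FADSG-I of Kariotakis, Sidiropoulos and Konar, solved exactly and followed by one repair step, loses at most $\sqrt{\varepsilon/\alpha}$. It loses at most $\sqrt\varepsilon$ if the whole vertex set meets the quota. Both bounds hold up to a rounding term, which a polynomial-time variant reduces to any fixed positive constant.

Under the Small-Set Expansion Hypothesis, and unless P = NP, no polynomial-time algorithm improves these guarantees. The bound $\sqrt\varepsilon$ is optimal for every fixed $0<\varepsilon\le\alpha^2$, and $\sqrt{\varepsilon/\alpha}$ is optimal, including its constant, as $\varepsilon\to0$. For the FADSG-II target of covering at least half of the protected group, we prove that the optimal loss is $\Theta(\sqrt\varepsilon)$ under the same assumptions.

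## 1 Introduction

Fairness requirements usually cost some solution quality. Part of this cost is intrinsic, because good fair solutions may not exist. The rest is computational, because they may exist and be hard to find. We separate the two for dense subgraph discovery (DSD).

Kariotakis et al. (2025) promote fairness in DSD through two regularized problems, FADSG-I and FADSG-II, which can be solved in polynomial time. They measure a solution by its relative loss in density, and call the smallest loss compatible with a fairness target the *price of fairness*. In their experiments, FADSG-I sometimes loses less than half as much as earlier methods.

However, the regularization path consists of plateaus and can jump over the target. Solving the regularized problem exactly therefore need not give the best fair subgraph. How close to the price of fairness does regularization come, and could another method come closer?

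**Contributions:** We answer both questions for targets that must be met or exceeded. In the table, $\varepsilon$ is the price of fairness and rounding terms are omitted. The last column assumes the Small-Set Expansion Hypothesis (SSEH).

| Target | Loss achieved | Loss that is NP-hard to beat |
|---|---|---|
| Quota $\alpha$, met by the whole vertex set | $\sqrt\varepsilon$ | any constant below $\sqrt\varepsilon$, for $0<\varepsilon\le\alpha^2$ |
| Quota $\alpha$, any graph | $\sqrt{\varepsilon/\alpha}$ | $(1-o(1))\sqrt{\varepsilon/\alpha}$ as $\varepsilon\to0$ |
| Half of the protected group | $\sqrt{\varepsilon/2}+\varepsilon/2$ | $\Omega(\sqrt\varepsilon)$ as $\varepsilon\to0$ |

Under SSEH and P ≠ NP, this has three consequences.

- The computational cost can dominate. With a 50% quota, a graph can have a price of fairness of 1% while it is hard to lose less than 9.9%. No constant-factor approximation of the price is possible.
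- Repaired FADSG-I is worst-case optimal among all polynomial-time methods, in the ranges shown.
- When protected vertices are scarce, the optimal constant rises from $1$ to exactly $1/\sqrt\alpha$. The lower bound in this case is our main technical result.

**Preliminaries and Notation:** Let $G=(V,E)$ be a simple unweighted graph with $n$ vertices and at least one edge. The protected (red) vertices form a set $S_p$ of size $n_p\ge1$, and the other vertices are blue. A nonempty set $S$ that induces $e(S)$ edges has density $\rho(S)=2e(S)/|S|$. We write $\rho^*$ for the maximum density, and call
$$\ell(S)=1-\rho(S)/\rho^*$$
the *loss* of $S$. The quota $\alpha\in(0,1)$ is a fixed rational number.

For standard Gaussians $g,g'$ with correlation $\tau$ and distribution function $\Phi$, let
$$\Gamma_\tau(y,y')=\Pr[g\le\Phi^{-1}(y),\ g'\le\Phi^{-1}(y')].$$

## 2 Related Work

**Densest subgraphs with constraints:** The unconstrained problem is solvable by maximum flow (Goldberg, 1984). With a lower bound on the size, there is a 2-approximation that pads dense sets with arbitrary vertices (Khuller & Saha, 2009). The factor 2 is optimal under SSEH (Manurangsi, 2017). Laekhanukit et al. (2026) obtain hardness for this problem from other assumptions.

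**Fairness in DSD:** Anagnostopoulos et al. (2020) require exactly equal numbers of red and blue vertices. On balanced graphs they obtain a 2-approximation by padding, and prove it optimal under SSEH. They also give a spectral recovery guarantee under expansion and near-regularity assumptions. Miyauchi et al. (2023) give approximation ratios for several groups.

A fixed approximation ratio allows a constant loss even when fairness is free, so it does not answer our question. To our knowledge, no earlier guarantee on general graphs tends to zero with the price of fairness. Our first hard instance adapts the reductions of Manurangsi and of Anagnostopoulos et al., which place a small component of calibrated density beside an expansion instance.

**Hardness from small-set expansion:** Our other two instances are built on tuples of vertices, as in Raghavendra & Steurer (2010). Raghavendra et al. (2012) introduced reductions whose no-instances expand like Gaussian space. Ghoshal & Lee (2022; 2023) develop such reductions for constraint problems with a global cardinality constraint. Guruswami & Lee (2016) show that balance constraints can make nearly satisfiable Horn formulas hard.

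We need a version of the Gaussian bound in which the planted sets are nested, so that they cut almost no arcs in one direction. We prove this version directly. The proof uses the link between small-set expansion and $2\to4$ norms (Barak et al., 2012), the replacement method of Mossel et al. (2010), and the view of symmetric statistics as Wiener chaos (Dynkin & Mandelbaum, 1983).

## 3 Problem Statement

For $\lambda\ge0$, FADSG-I maximizes $\rho(S)+\lambda r_1(S)$ and FADSG-II maximizes $\rho(S)-\lambda r_2(S)$, where
$$r_1(S)=\frac{|S\cap S_p|}{|S|},\qquad r_2(S)=\frac{|S\,\triangle\, S_p|}{|S|}.$$

**Definition 1 (Price of fairness).** A set $S$ is *feasible* for the quota target if $r_1(S)\ge\alpha$. It is feasible for the coverage target if $|S\cap S_p|\ge n_p/2$, or equivalently $r_2(S)\le1$. The *price of fairness* is the least loss of a feasible set.

Our algorithms may exceed the target. Our lower bounds hold whether or not this is allowed, because they have the following form.

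**Definition 2 (Hard gap).** A pair $(\varepsilon,L)$ is a *hard gap* if it is NP-hard to distinguish between the following cases:

- some set meets the target *with equality* and has loss at most $\varepsilon$;
- every feasible set has loss at least $L$.

In that case, unless P = NP, no polynomial-time algorithm achieves a loss below $L$ on all graphs of price at most $\varepsilon$.

To state our assumption, let $P$ be a symmetric stochastic matrix on a finite set $V_0$. Let $\mu$ be the uniform probability measure on $V_0$. Inner products and norms of functions are taken with respect to $\mu$.

**SSEH.** *For every integer $M\ge2$ there is a rational $\theta\in(0,1/M]$ for which it is NP-hard to distinguish:*

- *Yes: some $U\subseteq V_0$ has $\mu(U)=\theta$ and $\langle 1_U,P1_U\rangle\ge(1-1/M)\theta$.*
- *No: every $U$ with $\mu(U)\le M\theta$ has $\langle 1_U,P1_U\rangle\le\theta/M$.*

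This form follows from the original hypothesis of Raghavendra & Steurer (2010). By Raghavendra et al. (2012, Appendix A.2), one may require expansion at most $1/(2M^2)$ in the Yes case, and at least $1-1/(2M^2)$ for all sets of measure in $[\theta/2M,\,2M\theta]$ in the No case. To bound $\langle1_U,P1_U\rangle$ for a smaller set, enlarge it.

## 4 Repairing the Regularization Path

The path alone has no useful guarantee. Consider a large clique that misses the quota by one vertex, so that its price is nearly zero. The FADSG-I objective is convex in the number of blue vertices chosen. The path therefore jumps from the whole clique to its red part, which loses about $1-\alpha$.

We use the solutions on both sides of the jump.

1. Compute the regularization path exactly. Let $T$ be the solution on the first feasible plateau. If there is no earlier plateau, return $T$.
2. Let $S$ be the solution on the preceding plateau, and repair it. For the coverage target, or when $n_p\ge\alpha n$, *pad* $S$ with red vertices. Otherwise, *trim* $S$ by deleting blue vertices.
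3. Return the denser of $T$ and the repaired set.

**Theorem 3.** *Let $\varepsilon$ be the price of fairness. The algorithm runs in polynomial time and returns a feasible set of loss at most $L+3/\rho^*$, where*

- *(a) $L=\sqrt\varepsilon$ for the quota target, if $n_p\ge\alpha n$;*
- *(b) $L=\sqrt{\varepsilon/\alpha}$ for the quota target, on every graph;*
- *(c) $L=\sqrt{\varepsilon/2}+\varepsilon/2$ for the coverage target.*

*For every fixed $\gamma>0$, a polynomial-time variant has loss at most $L+\gamma$.*

The proof is in Appendix A.

## 5 Quantifying the Computational Price of Fairness

**Theorem 4.** *Assume SSEH, and let $\gamma>0$. The following are hard gaps on simple unweighted graphs.*

- *(a) For the quota target on graphs with $n_p\ge\alpha n$: the pair $(\varepsilon,\sqrt\varepsilon-\gamma)$, for every $0<\varepsilon\le\alpha^2$.*
- *(b) For the quota target: the pair $(\varepsilon,(1-\gamma)\sqrt{\varepsilon/\alpha})$, for every $0<\varepsilon<\varepsilon_0(\alpha,\gamma)$.*
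- *(c) For the coverage target: the pair $(\varepsilon,c\sqrt\varepsilon)$, for an absolute constant $c>0$ and every sufficiently small $\varepsilon>0$.*

The restriction $\varepsilon\le\alpha^2$ in (a) is natural, since padding a densest subgraph loses at most $\alpha+1/\rho^*$ on these graphs. We describe the three instances here and analyze them in Appendix D.

### 5.1 Templates and Layers

A *template* is a finite set of red and blue points with masses $m(u)>0$, together with a substochastic matrix $W$ of arc weights. The *leak* of a point $u$ is $1-\sum_vW(u,v)$. For a nonzero vector $x$ with entries in $[0,1]$, put $|x|=\sum_um(u)x_u$ and
$$\sigma(x)=|x|-\sum_{u,v}m(u)W(u,v)x_ux_v=\sum_um(u)x_u\Big[\mathrm{leak}(u)+\sum_vW(u,v)(1-x_v)\Big].$$
Every term on the right is nonnegative, and we call it the *cost* of the corresponding arc or leak. The loss of $x$ is $\sigma(x)/|x|$. Feasibility is defined with masses in place of cardinalities.

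**Lemma 5.** *Fix $\zeta>0$. Suppose that the masses of a template are integer multiples of a $1/N$ fraction of the total mass, and that some vector has loss zero. In time polynomial in $N$ and the size of $W$, one can replace each point by a set of vertices of its color, of size proportional to its mass, and build a simple graph with the following property. Every nonempty set $S$ has loss within $\zeta$ of the loss of $x$, where $x_u$ is the fraction of the vertices of $u$ that lie in $S$.*

The proof is in Appendix B. It now suffices to construct templates whose Yes witnesses are 0/1 vectors.

Fix an instance of the SSEH problem. For $s>0$, let $R(s)=\lceil s/\theta\rceil$. Let $\Omega_s$ be the probability space of multisets of $R(s)$ independent uniform elements of $V_0$. For $s<s'$, we couple $Y\in\Omega_s$ and $Y'\in\Omega_{s'}$ as follows: choose $R(s)$ of the elements of $Y'$ at random, and move each of them two steps according to $P$.

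In the Yes case, let $H_s\subseteq\Omega_s$ consist of the multisets that meet $U$. Its measure is $\delta_s=1-(1-\theta)^{R(s)}$, a number that is known without knowing $U$.

**Proposition 6.** *Fix $0<s<s'$. As $M\to\infty$, we have $\delta_s=1-e^{-s}+o(1)$, and the following hold uniformly over instances.*

- *In the Yes case,*
$$\Pr[Y\in H_s,\ Y'\notin H_{s'}]=o(1),\qquad \Pr[Y\notin H_s,\ Y'\in H_{s'}]\le s'-s+o(1).$$
- *In the No case, uniformly over functions $f,g$ with values in $[0,1]$,*
$$\mathbb E f(Y)g(Y')\le\Gamma_{\sqrt{s/s'}}(\mathbb Ef,\mathbb Eg)+o(1).$$

The proof is in Appendix C.

A *layer* of mass $m$ is a copy of some $\Omega_s$ with its probabilities multiplied by $m$. To *send weight $w$* from one layer to another is to set $W(u,v)=w\Pr[v\mid u]$ under the coupling. These arcs cost
$$mw\,\mathbb E[x_{\rm source}(1-x_{\rm target})].$$
For fixed parameters, $R(s)$ is a constant, so all the templates below have polynomial size.

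### 5.2 The Difficult Examples

In each example, $L$ is a positive rational number.

**(a) A quota met by the whole graph:** Let $L<\alpha$. Take a blue copy $B$ of $V_0$ of mass $1$, and a red copy $A$ of $V_0$ of mass $r=(\alpha-L)/(1-\alpha)$. Both send weight $1$ to $B$ according to $P$. Add a red point $Z$ of mass $z=L\theta/(1-\alpha)$ with a loop of weight $1-L$. Finally, add a red point of mass $\alpha/(1-\alpha)$ with no arcs.

**(b) The ladder:** Fix an integer $h>2/\alpha$, and let $L$ be small. Put
$$b=1-\alpha,\qquad r=\alpha-\frac{1+b}h,\qquad t=\frac{h^2L}b,\qquad s_j=\alpha hL\Big(1+\frac{h-j}{h^4}\Big)\quad(0\le j\le h).$$
The template has three parts, where $j$ ranges over $1,\dots,h$.

- **Blue layers.** $B_j$ is a copy of $\Omega_{s_j}$ of mass $b/h$. It sends weight $1-t$ *forward* to $B_{j+1}$ and weight $t$ *backward* to $B_{j-1}$. At the two ends, the missing arcs are replaced by loops of the same weight.
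- **Red layers.** $A_j$ is a copy of $\Omega_{s_{j-1}}$ and sends weight $1$ *forward* to $B_j$. The masses are $m_1=(r+b)/h$ and $m_j=r/h$ for $j\ge2$, so that $\sum_jm_j=\alpha-1/h$.
- **A red core.** The point $Z$ has a loop of weight $1-L$, and spreads weight $L$ over $B_1$ in proportion to mass. Its mass is $z=1/h-\Delta$, where
$$\Delta=\frac\alpha h\sum_{j=1}^h\delta_{s_j}-\sum_{j=1}^hm_j\delta_{s_{j-1}}\approx\alpha L.$$

The whole ladder has loss zero, but it narrowly misses the quota. One remedy is to keep only $Z$, which loses $L$. Another is to delete a fraction $L$ of the blue mass. In the No case, this cuts almost all the arcs that enter the deleted part, so it also loses about $L$.

In the Yes case, one can delete the sets $H_s$ instead. They are nested along the forward arcs, so the only significant cost comes from the arcs that leave $Z$. This cost is about $\alpha L^2$.

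**(c) Coverage:** Take three layers of mass $1$: a red copy $A$ of $\Omega_L$, a blue copy $B_1$ of $\Omega_{16L}$, and a blue copy $B_2$ of $\Omega_{16L(1+L)}$. Send weight $1$ from $A$ to $B_1$, weight $1-L$ from $B_1$ to $B_2$, and weight $1$ from $B_2$ to $B_1$. Add a red point $Z$ of mass $1-2\delta_L$ with a loop of weight $1$.

## 6 Conclusions

For targets that may be exceeded, regularization followed by one repair step loses on the order of the square root of the price of fairness. Under SSEH, this order is optimal for both targets. For quotas the constants are optimal too, in the ranges of Theorem 4. Two questions remain open: the best constant for the coverage target, and the exact curve for scarce protected groups when $\varepsilon$ is not small.

## References

- A. Anagnostopoulos, L. Becchetti, A. Fazzone, C. Menghini, C. Schwiegelshohn. Spectral relaxations and fair densest subgraphs. CIKM, 2020. See also arXiv:1905.13651.
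- B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC, 2012.
- C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. Z. Wahrsch. Verw. Gebiete, 1985.
- E. Dynkin, A. Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. Ann. Statist., 1983.
- M. Eisner, D. Severance. Mathematical techniques for efficient record segmentation in large shared databases. J. ACM, 1976.
- S. Ghoshal, E. Lee. A characterization of approximability for biased CSPs. arXiv:2201.04617, 2022.
- S. Ghoshal, E. Lee. On lifting integrality gaps to SSEH hardness for globally constrained CSPs. arXiv:2308.09667, 2023.
- A. Goldberg. Finding a maximum density subgraph. Technical report, UC Berkeley, 1984.
- V. Guruswami, E. Lee. Complexity of approximating CSP with balance/hard constraints. Theory Comput. Syst., 2016.
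- E. Kariotakis, N. Sidiropoulos, A. Konar. Fairness-aware dense subgraph discovery. TMLR, 2025. arXiv:2412.02604.
- S. Khuller, B. Saha. On finding dense subgraphs. ICALP, 2009.
- B. Laekhanukit, P. Manurangsi, O. Trabelsi. A note on approximability of densest at-least-$k$-subgraph. arXiv:2605.25464, 2026.
- P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. arXiv:1705.03581, 2017.
- A. Miyauchi, T. Chen, K. Sotiropoulos, C. Tsourakakis. Densest diverse subgraphs: How to plan a successful cocktail party with diversity. KDD, 2023.
- E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. Ann. Math., 2010.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. STOC, 2010.
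- P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC, 2012. arXiv:1011.2586.

## A Proof of Theorem 3

For a vertex set $X$, put $\sigma(X)=|X|-2e(X)/\rho^*\ge0$, so that $\ell(X)=\sigma(X)/|X|$. Define
$$\varphi(X)=\begin{cases}|X\cap S_p|-\alpha|X|&\text{for the quota target,}\\ 2|X\cap S_p|-n_p&\text{for the coverage target.}\end{cases}$$
Feasibility means $\varphi\ge0$. Up to a term that depends only on $\lambda$, the regularized objective is $\rho(X)+\lambda\varphi(X)/|X|$.

The maximum over $X$ is convex and piecewise linear in $\lambda$, with $O(n^2)$ possible slopes. It can be evaluated by minimum cuts (Kariotakis et al., 2025, Appendix B). Hence all its pieces, with a maximizer for each, can be found in polynomial time (Eisner & Severance, 1976). The best feasible set shows that the maximum is at least $(1-\varepsilon)\rho^*$ for every $\lambda\ge0$.

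If the plateau of $T$ begins at $\lambda=0$, or if $\varphi(T)=0$, then $\ell(T)\le\varepsilon$ and we are done. Otherwise $\varphi(S)<0<\varphi(T)$, and both sets are optimal at one value of $\lambda$. Choose $u,v>0$ with
$$u|S|+v|T|=1,\qquad u\varphi(S)+v\varphi(T)=0.$$
Averaging the two objective values with weights $u|S|$ and $v|T|$ gives
$$u\sigma(S)+v\sigma(T)\le\varepsilon.\tag{1}$$

We first allow fractional numbers of vertices in the repair. In each case we define an upper bound $\ell'\in[0,1]$ on the loss of the repaired set, and we bound $L:=\min\{\ell',\ell(T)\}$.

**Part (a).** Padding adds $t=-\varphi(S)/(1-\alpha)$ red vertices. There are enough of them, even after rounding up, because $n_p\ge\alpha n$. Take $\ell'=(\sigma(S)+t)/(|S|+t)$. Then $\ell'\ge L$ means that
$$\sigma(S)\ge L|S|-(1-L)t.\tag{2}$$
We claim that both $X=S$ and $X=T$ satisfy
$$\sigma(X)\ge L^2|X|+\frac{L(1-L)}{1-\alpha}\varphi(X).$$
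For $S$, multiply (2) by $L$ and use $\sigma(S)\ge L\sigma(S)$. For $T$, use $\varphi(T)\le(1-\alpha)|T|$ and $\sigma(T)\ge L|T|$. Substituting into (1) gives $L^2\le\varepsilon$.

**Part (b).** Let $S$ have $a$ red and $b$ blue vertices. Trimming keeps a fraction $q=(1-\alpha)a/(\alpha b)<1$ of the blue vertices, which leaves a set of size $s=a+qb=a/\alpha$.

Let $e_{bb}$ be the number of blue–blue edges in $S$, and note that $2e_{bb}/\rho^*\le b$. If each blue vertex is kept independently with probability $q$, the expected number of surviving edges is at least
$$q\,e(S)-q(1-q)e_{bb}\ \ge\ \frac{\rho^*}2\,q\,(s-\sigma(S)).$$
We therefore take $\ell'=1-q\max\{0,\,1-\sigma(S)/s\}$. If $a=0$, we discard $S$ and take $\ell'=1$. We claim that both sets satisfy
$$\sigma(X)\ge\alpha L^2|X|+\frac{L(1-\alpha L)}{1-\alpha}\varphi(X).$$

For $T$, the right side is at most $L|T|$. For $S$, it equals $La-\alpha L(1-L)b/(1-\alpha)$. This is nonpositive if $a=0$, and otherwise it equals
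$$\alpha L\cdot s\Big(1-\frac{1-L}q\Big).$$
Since $\ell'\ge L$, we have $\sigma(S)\ge s(1-(1-L)/q)$. The claim follows because $\sigma(S)\ge\alpha L\sigma(S)$. Substituting into (1) gives $\alpha L^2\le\varepsilon$.

**Part (c).** Padding adds $t=-\varphi(S)/2$ vertices, and (2) holds as before. Put $w=v|T|$. Since $\varphi(T)\le|T|$, we have $ut\le w/2$. Hence
$$u\sigma(S)\ge L-(1+L)w/2.$$
Multiply this by $2L/(1+L)\le1$, and add $v\sigma(T)\ge Lw$. By (1), we get $2L^2/(1+L)\le\varepsilon$, which implies $L\le\sqrt{\varepsilon/2}+\varepsilon/2$.

**Rounding.** Padding with $\lceil t\rceil$ vertices lowers the density bound by at most $\rho(S)/|S|\le\min\{1,\rho^*/|S|\}$.

For trimming, keep a uniformly random set of $\lfloor qb\rfloor$ blue vertices. A blue vertex survives with probability at least $q-1/b$, and a pair with probability at least $q^2-3q/b$. If $S$ has $e_{rb}$ red–blue edges, the bound on the expected density falls by at most
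$$\frac{2(3qe_{bb}+e_{rb})}{bs}\le\frac{3qb+2a}{s}\le3.$$
The method of conditional expectations makes this choice deterministic. This proves the bound $L+3/\rho^*$.

The same error is at most $\rho^*(3q+|S|/b)/s=O_\alpha(\rho^*/(q|S|))$, because $b\ge(1-\alpha)|S|$. The density we claimed is at most $q\rho^*$. Thus rounding adds at most $\min\{q,O_\alpha(1/(q|S|))\}=O_\alpha(|S|^{-1/2})$ to the loss.

**The variant.** Fix a constant $C=C(\alpha,\gamma)$, and examine all sets of at most $C$ vertices. Also run the algorithm once for each $C$-element set that has a feasible superset, maximizing only over its supersets. This is still a minimum-cut computation.

If the best feasible set has more than $C$ vertices, then some run includes it as a candidate. The proof above applies to that run, and there $|S|\ge C$. For large $C$, the rounding error is at most $\gamma$. ∎

## B Proof of Lemma 5

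Split the points into $N$ atoms of equal mass, dividing each incoming weight equally among the atoms of a point. Averaging a vector over the atoms of each point changes neither its masses nor $\sigma$. For atoms $i,j$, put $w_{ij}=(W(i,j)+W(j,i))/2\in[0,1]$.

Let $p$ be a prime, and replace each atom by a copy of $\mathbb F_p^2$. Join a vertex $(y_1,y_2)$ of copy $i$ to a distinct vertex $(y_1',y_2')$ of copy $j$ when
$$y_1y_1'+y_2+y_2'\in\{1,\dots,\lfloor pw_{ij}\rfloor\}\pmod p.$$

Let $A_c$ be the 0/1 matrix of this relation for a single residue $c$. It is symmetric and $p$-regular. Counting solutions gives $A_c^2=pI+J-J'$, where $J$ is the all-ones matrix and $J'$ is the positive semidefinite matrix that indicates equal first coordinates. Thus $\|A_c-J/p\|\le\sqrt p$.

Each block of the adjacency matrix is therefore within $p^{3/2}+p+1\le3p^{3/2}$ of $w_{ij}J$ in operator norm. If $S$ has $n_i$ vertices in copy $i$, then
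$$\Big|2e(S)-\sum_{i,j}w_{ij}n_in_j\Big|\le3p^{3/2}\Big(\sum_i\sqrt{n_i}\Big)^2\le3Np^{3/2}|S|.$$
So $\rho(S)/p^2$ is within $3N/\sqrt p$ of $1-\sigma(x)/|x|$.

If a vector has loss zero, then so does the indicator of its support. Hence $\rho^*/p^2$ is within $3N/\sqrt p$ of $1$. A sufficiently large prime $p=O(N^2/\zeta^2)$ completes the proof. ∎

## C Proof of Proposition 6

Write $R=R(s)$, $R'=R(s')$ and $\tau=\sqrt{s/s'}$. Since $\theta\le1/M$, we have $R\to\infty$, $R\theta\to s$ and $R/R'\to\tau^2$. This gives the formula for $\delta_s$.

In the Yes case, a two-step walk starts outside $U$ and ends inside it with probability at most $2\theta/M$. The first probability is therefore at most $2R\theta/M=o(1)$. The second exceeds the first by $\delta_{s'}-\delta_s\le s'-s+o(1)$.

The rest of this appendix treats the No case.

### C.1 Two Lemmas

**Lemma 7.** *There are a set $U_0\subseteq V_0$ with $\mu(U_0)=o(\theta)$ and a linear operator $Q$ such that*
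$$\|Q\|_{2\to2}\le1,\qquad\|Q\|_{2\to4}^4=o(1/\theta),\qquad\|P'-Q\|_{2\to2}=o(1),$$
*where $P'$ is $P$ with the rows and columns of $U_0$ set to zero.*

*Proof.* Put $\kappa=M^{-1/2}$. Let $U_0$ be a maximal set with $\mu(U_0)\le M\theta$ and $\langle1_{U_0},P1_{U_0}\rangle\ge\kappa\mu(U_0)$. The No condition gives $\mu(U_0)\le\kappa\theta$. By maximality, every set $U$ that is disjoint from $U_0$ and has $\mu(U)\le M\theta/2$ satisfies $\langle1_U,P1_U\rangle\le\kappa\mu(U)$.

Let $a\ge0$ be supported on such a set, and let $(y,y')$ be a random step of $P$. Integrating over the level sets of $a^2$ gives $\mathbb E\min\{a(y),a(y')\}^2\le\kappa\|a\|_2^2$. We also have $\mathbb E\max\{a(y),a(y')\}^2\le2\|a\|_2^2$. By Cauchy–Schwarz, $\langle a,Pa\rangle\le\sqrt{2\kappa}\,\|a\|_2^2$. Since $P'$ is symmetric and nonnegative, its restriction to any set of measure at most $M\theta/2$ has norm at most $\sqrt{2\kappa}$.

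Put $\Lambda=4\kappa/\theta$, and let $a$ be any function supported on a set $U$ with $\mu(U)\le1/\Lambda$. The set $U'=U\cup\{P1_U>\kappa\}$ has measure at most $M\theta/2$. Outside $U'$, Cauchy–Schwarz gives $(P'a)^2\le\kappa P(a^2)$. Hence $\|P'a\|_2^2\le3\kappa\|a\|_2^2$. Applying this to $a^2$ and using $(P'a)^2\le P'(a^2)$, we get
$$\|P'a\|_4\le\omega\|a\|_4,\qquad\text{where }\omega=(3\kappa)^{1/4}.$$

Now split an arbitrary function $a$ at the level $|a|=\sqrt\Lambda\,\|a\|_2$. The large part is supported on a set of measure at most $1/\Lambda$, so
$$\|P'a\|_4\le\Lambda^{1/4}\|a\|_2+\omega\|a\|_4.\tag{3}$$

Let $\mathcal E$ be the span of the eigenvectors of $P'$ whose eigenvalues have modulus at least $2\omega$. Let $C$ be the least constant with $\|a\|_4\le C\|a\|_2$ on $\mathcal E$. Each $a\in\mathcal E$ equals $P'a'$ for some $a'\in\mathcal E$ with $\|a'\|_2\le\|a\|_2/(2\omega)$. So (3) gives $2\omega C\le\Lambda^{1/4}+\omega C$, that is, $\omega C\le\Lambda^{1/4}$.

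Let $Q$ be $P'$ composed with the orthogonal projection onto $\mathcal E$. Then $\|P'-Q\|_{2\to2}\le2\omega$, and (3) gives $\|Q\|_{2\to4}\le2\Lambda^{1/4}$. ∎

**Lemma 8.** *Let $\eta_j$ be independent random vectors in a Euclidean space $\mathcal H$, with*
$$\mathbb E|\langle a,\eta_j\rangle|^m\le K^{(m-2)/2}\|a\|^m\qquad(a\in\mathcal H,\ m=2,3,4).$$
*Let $I_1,\dots,I_4$ be index sets such that each $j$ in their union lies in $m_j\ge2$ of them. Then all tensors $a_t\in\mathcal H^{\otimes I_t}$ satisfy*
$$\mathbb E\prod_{t=1}^4\big|\langle a_t,\otimes_{j\in I_t}\eta_j\rangle\big|\le\prod_jK^{(m_j-2)/2}\prod_{t=1}^4\|a_t\|.$$

*Proof.* Use induction on the number of indices. Condition on one vector $\eta_j$, contract it into the $m_j$ tensors that involve $j$, and apply the induction hypothesis. Minkowski's inequality in $L^{m_j/2}$, applied to the sum of squared coordinates, shows that each contracted tensor satisfies
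$$\mathbb E\|a_t(\eta_j)\|^{m_j}\le K^{(m_j-2)/2}\|a_t\|^{m_j}.$$
Hölder's inequality over these $m_j$ factors finishes the step. ∎

### C.2 Reduction to Gaussian Space

We use Borell's theorem (Borell, 1985; O'Donnell, 2014, Chapter 11). If $G,G'$ are standard Gaussian vectors with correlation $\tau\ge0$, and $u,v$ take values in $[0,1]$, then $\mathbb Eu(G)v(G')\le\Gamma_\tau(\mathbb Eu,\mathbb Ev)$.

**Step 1: Kernels.** View $f$ and $g$ as symmetric functions on $V_0^R$ and $V_0^{R'}$. Let $\mathcal H$ be the space of mean-zero functions on $V_0$. The Hoeffding decomposition of $f$ is
$$f(y)=\sum_k\binom Rk^{-1/2}\sum_{|I|=k}f_k(y_I).$$
The kernels $f_k\in\mathcal H^{\otimes k}$ are symmetric, $f_0=\mathbb Ef$, and $\sum_k\|f_k\|^2\le1$. Decompose $g$ in the same way. By orthogonality,
$$\mathbb Ef(Y)g(Y')=\sum_k\sqrt{\tbinom Rk\big/\tbinom{R'}k}\;\langle P^{\otimes k}f_k,P^{\otimes k}g_k\rangle=\sum_k\tau^k\langle P^{\otimes k}f_k,P^{\otimes k}g_k\rangle+o(1).\tag{4}$$
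The last step holds because the $k$th coefficient is at most $(R/R')^{k/2}$ and tends to $\tau^k$, so the convergence is uniform in $k$.

**Step 2: Replacing $P$ by $Q$.** Fix $y_1$, and apply Parseval's identity to $f-\mathbb E_{y_1}f$ in the other variables. This function is bounded by $1$, so $(k/R)\|f_k(y_1,\cdot)\|^2\le1$ for $k\ge1$. The squared norm of $f_k$ on the tuples that meet $U_0$ is therefore at most $R\mu(U_0)=o(1)$.

The same holds for $P^{\otimes k}f_k$, which is a kernel of the $[0,1]$-valued function $P^{\otimes R}f$. Hence $\|P^{\otimes k}f_k-P'^{\otimes k}f_k\|=o(1)$.

Let $Q_0$ be $Q$ followed by the projection onto $\mathcal H$. By Lemma 7, for each fixed $k$,
$$\|P^{\otimes k}f_k-Q_0^{\otimes k}f_k\|=o(1).\tag{5}$$
The projection has $4\to4$ norm at most $2$, so $K:=\max\{3,\|Q_0\|_{2\to4}^4\}=o(R)$.

Fix $\nu\in(0,1)$ and an integer $D$. Put $\psi_k=\nu^kQ_0^{\otimes k}f_k$, and for $\xi_1,\dots,\xi_R\in\mathcal H$ define
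$$F(\xi_1,\dots,\xi_R)=\sum_{k\le D}\binom Rk^{-1/2}\sum_{|I|=k}\langle\psi_k,\otimes_{i\in I}\xi_i\rangle.$$
Let $\xi_i$ represent evaluation at an independent uniform point $y_i$, so that $\langle a,\xi_i\rangle=a(y_i)$. These vectors have mean zero and identity covariance.

The function with kernels $\nu^kP^{\otimes k}f_k$ is obtained from $P^{\otimes R}f$ by resampling each coordinate with probability $1-\nu$ and averaging. It therefore takes values in $[0,1]$. By (5), $F$ is within $\nu^D+o(1)$ of this function in $L^2$. With $\Psi(t)=\operatorname{dist}(t,[0,1])^2$, we obtain
$$\mathbb E\Psi(F)\le\nu^{2D}+o(1).\tag{6}$$

**Step 3: Gaussian inputs.** Replace the $\xi_i$ one at a time by independent standard Gaussian vectors $G_i$ in $\mathcal H$. At any stage, let $z_i$ be the sum of the terms of $F$ that involve the $i$th vector. Orthogonality gives $\mathbb Ez_i^2\le D/R$.

Next, expand the fourth moment of the degree-$k$ part of $z_i$. Each term corresponds to four $k$-element sets that contain $i$. The term vanishes unless every index in their union appears at least twice. Since $i$ appears four times, the union then has size $d\le2k-1$. There are $O_k(R^{d-1})$ such terms.

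Apply Lemma 8 with all four tensors equal to $f_k$, and with $\eta_j$ equal to $Q_0^*\xi_j$ or $Q_0^*G_j$. Its hypothesis holds for $m=2$ and $m=4$ by the norm bounds on $Q_0$, and for $m=3$ by Cauchy–Schwarz. The lemma bounds each term by $K^{2k-d}$. The normalizing factor is $O_k(R^{-2k})$, so the fourth moment is at most
$$O_k\Big(\frac1R\sum_{d\le2k-1}(K/R)^{2k-d}\Big)=o(1/R).$$
Thus $\mathbb Ez_i^4=o(1/R)$, and $\mathbb E|z_i|^3\le(\mathbb Ez_i^2\,\mathbb Ez_i^4)^{1/2}=o(1/R)$.

The function $F$ is affine in each vector, and $\xi_i$ and $G_i$ have the same first two moments. By Taylor's theorem, the $R$ replacements change the expectation of any fixed test function with bounded third derivative by $o(1)$. Since $\Psi'$ is Lipschitz, convolution with a narrow symmetric bump approximates $\Psi$ uniformly by such functions. So (6) also holds for $F(G_1,\dots,G_R)$.

**Step 4: One Gaussian vector.** Put $G=R^{-1/2}\sum_iG_i$ and $\hat F(G)=\mathbb E[F(G_1,\dots,G_R)\mid G]$. Since $\Psi$ is convex, $\hat F$ also satisfies (6).

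For a unit vector $a$ and a set $I$ of size $k$,
$$\mathbb E\Big[\prod_{i\in I}\langle a,G_i\rangle\ \Big|\ G\Big]=R^{-k/2}\,\mathrm{He}_k(\langle a,G\rangle),$$
where $\mathrm{He}_k$ is the monic Hermite polynomial. The tensors $a^{\otimes k}$ span the symmetric tensors. Therefore
$$\hat F=\sum_{k\le D}\sqrt{k!\tbinom Rk R^{-k}}\;\mathcal I_k(\psi_k),$$
where $\mathcal I_k$ is the standard isometry from symmetric tensors onto the $k$th Wiener chaos. The coefficients tend to $1$.

Construct $\hat F_g$ from $g$ in the same way. By (5), for Gaussian vectors $G,G'$ with correlation $\tau$,
$$\mathbb E\hat F(G)\hat F_g(G')=\sum_{k\le D}\tau^k\nu^{2k}\langle P^{\otimes k}f_k,P^{\otimes k}g_k\rangle+o(1).$$

The functions $\hat F$ and $\hat F_g$ have means $\mathbb Ef$ and $\mathbb Eg$, and norms at most $1$. Truncating them to $[0,1]$ moves each by at most $\nu^D+o(1)$ in $L^2$. Apply Borell's theorem to the truncated functions, use that $\Gamma_\tau$ is 1-Lipschitz in each argument, and compare with (4). This gives
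$$\mathbb Ef(Y)g(Y')\le\Gamma_\tau(\mathbb Ef,\mathbb Eg)+\sup_k\tau^k(1-\nu^{2k})+\tau^D+O(\nu^D)+o(1).$$
Since $\tau<1$, the explicit error terms become arbitrarily small when we choose $\nu$ close to $1$ and then $D$ large. ∎

## D Proof of Theorem 4

Each template has a vector of loss zero: the indicator of $B$ in (a), of the whole ladder in (b), and of $Z$ in (c). So Lemma 5 applies, with an arbitrarily small error.

### D.1 A Quota Met by the Whole Graph

The red point without arcs ensures that $n_p\ge\alpha n$.

*Yes case.* Choose $Z$ and the copies of $U$ in $A$ and $B$. The blue mass is $\theta$ and the red mass is $r\theta+z=\alpha\theta/(1-\alpha)$, so the quota holds with equality. The total mass is $\theta/(1-\alpha)$, and the cost is at most $Lz+(1+r)\theta/M$. Hence the loss is at most $L^2+1/M$.

*No case.* Let $x$ be feasible. Write $|x|-\sigma(x)=e_1+e_2$, where
$$e_1=\langle rx_A+x_B,\,Px_B\rangle,\qquad e_2=(1-L)zx_Z^2.$$
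Feasibility gives $\mathbb Ex_B\le(1-\alpha)|x|$, so $e_1\le(1+r)\mathbb Ex_B\le(1-L)|x|$. Clearly $e_2\le(1-L)|x|$ as well. We show that one of the two terms is at most $\gamma|x|$.

If $|x|\ge z/\gamma$, then $e_2\le z\le\gamma|x|$. If $|x|\le\gamma z$, then $x_Z\le\gamma$, and again $e_2\le\gamma|x|$.

In the remaining range, $\mathbb Ex_A+\mathbb Ex_B\le C\theta$ for a constant $C=C(\alpha,L,\gamma)$. The set on which $x_A$ or $x_B$ exceeds $C/M$ then has measure at most $M\theta$. The No condition gives
$$e_1\le(1+r)(1+2C^2)\,\theta/M.$$
Since $|x|>\gamma z=\gamma L\theta/(1-\alpha)$, this is at most $\gamma|x|$ for large $M$.

Thus every feasible vector has loss at least $L-\gamma$. Take $L$ slightly below $\sqrt\varepsilon$, take $M$ large, and rescale $\gamma$. This proves (a).

### D.2 The Ladder

We use two facts about $\Gamma_\tau$ for $0\le\tau<1$. The first holds because the joint Gaussian density is positive. The second is two-function hypercontractivity (O'Donnell, 2014).
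$$\Gamma_\tau(y,y')<y\quad\text{whenever }y>0\text{ and }y'<1,\tag{7}$$
$$\Gamma_\tau(y,y')\le(yy')^{1/(1+\tau)}.\tag{8}$$

Fix $h$ and let $L\to0$. For each $L$, take $M$ so large that all the errors in Proposition 6 are at most $L^3$. Asymptotic notation now refers to $L\to0$, with constants that depend on $h$ and $\alpha$. The correlations $\sqrt{s_j/s_{j-1}}$ are below $1$ and do not depend on $L$.

Up to $O(L^2)$, each $\delta_{s_j}$ lies between $\alpha hL$ and $\alpha hL(1+h^{-3})$. Hence
$$\alpha L(1-h^{-2})-O(L^2)\le\Delta=O(L).\tag{9}$$
In particular, the total mass $1-\Delta$ is at most $1$.

For a vector $x$, let $y_j$ and $a_j$ be its means on $B_j$ and $A_j$, and let $\bar y$ be the average of the $y_j$. The blue mass of $x$ is $b\bar y$, so $x$ is feasible exactly when its red mass is at least $\alpha\bar y$. Equivalently,
$$\alpha(1-\bar y)\ \ge\ \Delta+\sum_jm_j(1-a_j)+z(1-x_Z).\tag{10}$$

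*Yes case.* Choose $Z$ and the complement of the set $H_s$ in every layer. By the definition of $\Delta$, equality holds in (10). The loops cost nothing, and the forward arcs cost $O(L^3)$. Up to $O(L^3)$, the other costs are as follows:

- The backward arcs cost at most $bt\cdot\alpha L/h^3=\alpha L^2/h$.
- The arcs from $Z$ cost $zL\delta_{s_1}\le(1+h^{-3})\alpha L^2$.

Since $|x|=1-O(L)$, the loss is at most $(1+3/h)\alpha L^2$ for small $L$.

*No case.* We claim that, for small $L$, every feasible vector has loss at least $(1-3/h)L$. Suppose not, and take counterexamples along a sequence $L\to0$. Then $\sigma:=\sigma(x)\le L|x|\le L$. Pass to a subsequence on which $y_j\to y_j^*$ and $a_j\to a_j^*$ for every $j$.

**The core is almost fully chosen.** Under any coupling, $\mathbb E[f(1-g)]\ge\mathbb Ef-\mathbb Eg$. The forward arcs therefore give
$$a_j\le y_j+O(\sigma),\qquad y_j\le y_{j+1}+O(\sigma).$$
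In particular, $a_1\le\bar y+O(\sigma)$. So the red layers contribute a mass of at most
$$(r+b/h)\,\bar y+O(\sigma)=(\alpha-1/h)\,\bar y+O(\sigma).$$
Feasibility then forces $\bar y\le x_Z+O(\sigma)$, and hence $|x|\le2x_Z+O(\sigma)$. As $\sigma\le L|x|$, we get $|x|\le3x_Z$. The loop at $Z$ now gives $(1-L)zx_Z(1-x_Z)\le3Lx_Z$. Thus $x_Z=1-O(L)$.

**The ladder is nearly empty or nearly full.** Consider the forward arcs from a layer of mean $y$ to a layer of mean $y'$. By Proposition 6, they force $y-\Gamma_\tau(y,y')=O(L)$. By (7) and continuity,
$$y_j^*>0\ \Rightarrow\ y_{j+1}^*=1,\qquad a_j^*>0\ \Rightarrow\ y_j^*=1.$$
The backward arcs from $B_{j+1}$ cost at least $hL(y_{j+1}-y_j)$, so $y_{j+1}^*\le y_j^*+1/h$. Note that $h\ge3$. We distinguish two cases.

**Case 1: $y_1^*=0$.** If $y_j^*=0$ and $j\le h-2$, then $y_{j+2}^*\le2/h<1$, which forces $y_{j+1}^*=0$. So $y_1^*=\dots=y_{h-1}^*=0$ and $y_h^*\le1/h$. It follows that every $a_j^*$ is zero, and
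$$|x|=\frac1h+\frac bh\,y_h+o(1).$$
The arcs from $Z$ cost $(1/h-o(1))L$. Since $t\ge L$, the backward arcs from $B_h$ cost at least $(b/h)(y_h-o(1))L$. Hence the loss is at least $(1-o(1))L$, a contradiction.

**Case 2: $y_1^*>0$.** Then $y_2^*=\dots=y_h^*=1$ and $y_1^*\ge1-1/h$. If $y_1^*<1$, then $a_1^*=0$, and (10) gives $\alpha/h^2\ge m_1\ge(1-2/h)/h$. This is false for $h\ge3$. Therefore $u:=1-\bar y$ tends to zero.

By (9) and (10), we have $u\ge(1-h^{-2}-o(1))L$, and all the numbers $1-a_j$ and $1-y_j$ are $O(u)$. Apply Proposition 6 to $1-x$, and use (8). Along each family of forward arcs into $B_j$,
$$\mathbb E[x_{\rm source}(1-x_{\rm target})]\ \ge\ (1-y_j)-O\big(u^{2/(1+\tau)}\big)-L^3=(1-y_j)-o(u).$$
For the forward arcs into $B_j$, mass times weight sums to $(r+b-o(1))/h$, and $r+b\ge1-2/h$. Summing over $j$ gives
$$\sigma\ \ge\ (1-2/h-o(1))\,u\ >\ (1-3/h)L.$$
Since $|x|\le1$, this is again a contradiction.

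We have obtained the gap $\big((1+3/h)\alpha L^2,\ (1-3/h)L\big)$ for templates, for every sufficiently small rational $L$. Taking $h$ large in terms of $\gamma$ proves (b).

### D.3 Coverage

We need one more Gaussian estimate. For $y\le1/2$ and every $y'$,
$$y+y'-2\Gamma_\tau(y,y')\ \ge\ y-\Gamma_{\tau^2}(y,y)\ \ge\ y\arccos(\tau^2)/\pi.\tag{11}$$
The left side is the probability that exactly one of the two Gaussian events occurs. For the first inequality, draw a second copy of $g$ that is conditionally independent given $g'$, and use the triangle inequality.

For the second, the function $\omega\mapsto y-\Gamma_{\cos\omega}(y,y)$ increases from $0$ to $y$ on $[0,\pi]$. It is concave, because its derivative $(2\pi)^{-1}\exp\big(-\Phi^{-1}(y)^2/(1+\cos\omega)\big)$ is nonincreasing.

As before, take $L$ small, and take $M$ so large that the errors in Proposition 6 are at most $L^3$. Half of the red mass is $1-\delta_L$.

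*Yes case.* Choose $Z$ and the sets $H_s$ in the three layers. The red mass is exactly $1-\delta_L$, and the total mass is at least $1$. The leak of $B_1$ and the arcs from $B_2$ each cost at most $16L^2+O(L^3)$. All other costs are $O(L^3)$. So the loss is at most $33L^2$.

*No case.* A feasible vector $x$ has mean $a\ge\delta_L\ge L/2$ on $A$, and $|x|\le4$. Let $y$ be its mean on $B_1$.

- If $y\le\sqrt L$, then (8) gives $\Gamma_{1/4}(a,y)\le a\,(L/2)^{-1/5}L^{2/5}=o(a)$. The arcs from $A$ cost at least $(1/2-o(1))L$.
- If $\sqrt L\le y\le1/2$, apply (11) with $\tau^2=1/(1+L)$, for which $\arccos(\tau^2)\ge\sqrt L$. The arcs between $B_1$ and $B_2$ cost at least $(1/\pi-o(1))L$.
- If $y\ge1/2$, the leak of $B_1$ costs at least $L/2$.

In every case, the loss is at least $L/16$ for small $L$. The gap $(33L^2,\,L/16)$ proves (c). ∎
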